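# Mixup Removes the Curse of Separability in Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the decision boundaries that deep ReLU networks with weight decay learn from Gaussian classes with a large separability constant $\kappa$. For linear logistic regression, Oh and Yun (2023) proved that finding the optimal boundary takes exponentially many samples in $\kappa$, while Mixup needs only about $\kappa^2$. In a linear model, however, the squared loss removes this *curse of separability* without any mixing. We show that for networks with at least two hidden layers, the curse holds for *every* pointwise loss and every strength of weight decay, even with local augmentation or adversarial training. Until the sample size is exponential in $\kappa$, every global minimizer has test error at least about $(\mathrm{err}^*)^{\vartheta}$. Here $\mathrm{err}^*$ is the Bayes error, and $\vartheta$ depends on the covariance and can be arbitrarily small. In contrast, Mixup attains $(\mathrm{err}^*)^{1-\epsilon}$ with a sample size that is linear in the dimension and *independent of $\kappa$ and of the widths*. This holds for the original Mixup with squared loss and for a logit-linear Mixup with logistic loss. Finally, we prove the same separation for a nonlinear optimal boundary, learned by max-pooling convolutional networks with between-class Mixup.

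## 1 Introduction

Mixup (Zhang et al., 2018) and the closely related between-class learning (Tokozume et al., 2018) train a model on convex combinations of examples and their labels. Both were designed for deep networks, whose behavior between the training points is otherwise unconstrained by the loss.

Carratino et al. (2022) and Zhang et al. (2021) approximate the Mixup loss by the empirical risk plus derivative terms. Chidambaram et al. (2022) describe its minimizers over all functions, which are determined only on the segments between data points. Chidambaram et al. (2023) and Zou et al. (2023) show that Mixup helps two-layer networks learn features that standard training misses.

Oh and Yun (2023) ask whether Mixup finds the *optimal* decision boundary. They consider linear logistic regression on two Gaussians with covariance $\kappa^{-1}\Sigma$. Empirical risk minimization (ERM) needs $e^{\Omega(\kappa)}$ samples to approach the Bayes direction, while Mixup reaches cosine similarity $1-\epsilon$ with $\tilde O(\kappa^2/\epsilon^4)$ samples. They attribute the gain to mixed points lying near the boundary. On the basis of experiments, they suggest that the phenomenon extends to neural networks and nonlinear boundaries.

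A linear model cannot confirm this explanation. Least squares on the unmixed data returns the discriminant of Fisher (1936), which does not deteriorate as $\kappa$ grows. Chidambaram and Ge (2025) likewise prove that label smoothing and Mixup both select low-variance features in linear models. It is therefore unclear whether mixing the inputs does anything that a different loss could not.

For deep networks on Gaussian mixtures, Zhou and Huo (2023) give excess risk bounds that decay polynomially in the sample size. Such bounds do not resolve an exponentially small Bayes error. Tikhomirov (2026) shows that stochastic gradient descent reaches a target error when the separation is within a constant factor of the optimal one. That constant factor is exactly what distinguishes the optimal boundary from a tilted one.

### 1.1 Our Contributions

We analyze minimizers of the training objective for ReLU networks of any fixed depth and arbitrary widths, with weight decay.

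- In Section 3, we show that *no change of loss removes the curse of separability* once there are two hidden layers (Theorem 3.2). The lower bound holds simultaneously for all pointwise losses and all strengths of weight decay. It also covers local augmentation, adversarial training and gradient penalties.
- In Section 4, we show that *Mixup removes the curse* (Theorem 4.2). With a number of samples independent of $\kappa$ and of the widths, every near-minimizer has nearly the optimal boundary and nearly the optimal error exponent.
- In Section 5, we place the signal in an unknown patch of the input. The optimal boundary is then nonlinear, and for three or more patches no affine classifier has the optimal exponent. Convolutional networks trained with between-class Mixup attain it with the same sample size (Theorem 5.1).

## 2 Problem Setting and Notation

**Data Generating Distribution.** Fix $\mu\in\mathbb R^d$ and a positive definite $\Sigma$, scaled so that $\|\mu\|=\|\Sigma\|=1$. An input $x=(x^1,\dots,x^P)\in\mathbb R^{Pd}$ has $P$ patches. Let $\mu_p$ equal $\mu$ in patch $p$ and zero elsewhere. We write $(x,y)\sim\mathcal D_\kappa$ if
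$$x=y\mu_p+\sigma\xi,\qquad \sigma=\kappa^{-1/2},\qquad \xi\sim N(0,\Gamma),\qquad \Gamma=I_P\otimes\Sigma,$$
where $y\in\{\pm1\}$ and $p\in[P]$ are uniform and $y,p,\xi$ are independent. The case $P=1$ is the distribution of Oh and Yun. The training set $\{(x_i,y_i)\}_{i=1}^n$ is drawn i.i.d. from $\mathcal D_\kappa$.

**Networks.** With $(z)_+=\max(z,0)$, a network of depth $L$ computes
$$h_1=\max_{p}\,(W_1x^p+b_1)_+,\qquad h_l=(W_lh_{l-1}+b_l)_+,\qquad f_\theta(x)=W_Lh_{L-1}+b_L\in\mathbb R,$$
where the maximum is coordinatewise. For $P=1$ this is a fully connected network. The first layer has at least four units, and the widths are otherwise arbitrary. Weight decay penalizes
$$\Omega(\theta)=\frac1L\sum_{l=1}^L\|W_l\|_F^2,$$
and the biases are not penalized.

**Bayes Optimal Classifier.** Let $\mathrm{err}(f)=\mathbb P[yf(x)<0]+\frac12\mathbb P[f(x)=0]$. Define
$$s=\mu^\top\Sigma^{-1}\mu,\qquad v=\frac{\Sigma^{-1}\mu}{s},\qquad D=\begin{cases}2,&P=1,\\1,&P\ge2.\end{cases}$$
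The likelihood ratio test is the sign of $\sum_p\sinh(\kappa s\,v^\top x^p)$, which for $P=1$ is the sign of $v^\top x$. By Lemma C.1, its error is
$$\mathrm{err}^*=\exp\big(-(1+o(1))\,\kappa Ds/4\big).\tag{1}$$

**Anisotropy Constant.** Let $\chi=\|\Sigma^{-1}\|$, so that $1\le s\le\chi$ and $1\le\|v\|\le\sqrt\chi$. Put
$$\vartheta=\frac1{(\mu^\top\Sigma\mu)(\mu^\top\Sigma^{-1}\mu)}\in(0,1].$$
We have $\vartheta<1$ unless $\mu$ is an eigenvector of $\Sigma$. For $\Sigma=\mathrm{diag}(1,1/\chi)$ and $\mu=(1,1)/\sqrt2$, we get $\vartheta=4\chi/(1+\chi)^2$, which can be arbitrarily small.

**Comparison to the Setting of Oh and Yun (2023).** Like them, we study minimizers of the training objective for large $\kappa$. Their model is linear and unregularized, and their criterion is cosine similarity. We bound the test error as well as the position of the boundary. They draw one mixing ratio for each pair. We average over the ratio, which corresponds to redrawing it at every training step.

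**Notation.** For $w\in\mathbb R^d$, let $M_w(x)=\max_pw^\top x^p$ and $m_w(x)=\min_pw^\top x^p$, and define
$$\Psi_w(x)=1-\frac{(1-M_w(x))_++(D-1-m_w(x))_+}{D}.$$
Thus $\Psi_w(x)=\min(w^\top x,1)$ for $P=1$, and $\Psi_w=\min(M_w,1)+\min(m_w,0)$ for $P\ge2$. "Large enough $\kappa$" refers to a threshold that never depends on $n$ or on the widths.

## 3 Every Local Objective Suffers the Curse of Separability

We first describe the objectives that look only near the training points.

**Definition 3.1 (Local Objective).** An objective is *$\epsilon$-local* if it has the form
$$\mathcal L(f)=\frac1n\sum_{i=1}^n\mathbb E_{x\sim Q_i}\big[\ell(f(x),y_i)\big]+\mathcal P(f).$$
Here $\ell$ is any real-valued measurable loss that is bounded below, and $Q_i$ is any distribution on the ball of radius $\epsilon$ about $x_i$. The penalty $\mathcal P$ is nonnegative. It vanishes whenever, for each class, $f$ is constant on the union of the balls of that class.

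The loss need not be convex, and all ingredients may depend on $\kappa$ and on the sample. The definition includes logistic, hinge and squared losses, label smoothing and input gradient penalties. It also includes noise injection and adversarial training of radius $\epsilon$, a radius far above the noise level when $\kappa$ is large.

**Theorem 3.2.** *There is $C=C(\chi)$ such that the following holds for $P\ge1$, $\epsilon\in(0,1/C)$ and large enough $\kappa$. Suppose $n\le\exp(\epsilon^2\kappa/8)$. Then with probability at least $1-\exp(-\epsilon^2\kappa/8)$, simultaneously for all depths $L\ge3$, all widths, all $\gamma>0$ and all $\epsilon$-local objectives $\mathcal L$, every global minimizer of $\mathcal L(f_\theta)+\gamma\Omega(\theta)$ satisfies*
$$\mathrm{err}(f_\theta)\ge(\mathrm{err}^*)^{\vartheta+C\sqrt\epsilon}.$$

This theorem and our upper bounds rest on a rigidity property of networks. A *path* $\pi$ picks one unit in each hidden layer. Let $a_\pi$ be the product of its weights in layers $2,\dots,L$, and let $w_\pi\in\mathbb R^d$ be $a_\pi$ times its row of $W_1$. Set $T_\pi=M_{w_\pi}$ if $a_\pi\ge0$, and $T_\pi=m_{w_\pi}$ otherwise. For a unit vector $e\in\mathbb R^d$, define
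$$R=\prod_{l}\|W_l\|_F,\qquad A(e)=\sum_\pi(e^\top w_\pi)_+,\qquad \mathbf e=(e,\dots,e)\in\mathbb R^{Pd}.$$

**Lemma 3.3.** *Every network $f=f_\theta$ has the following properties.*

*(i) We have $\sum_\pi\|w_\pi\|\le R\le\Omega(\theta)^{L/2}$. For all $x,x'$ there are $d_\pi\in[0,1]$ with*
$$f(x)-f(x')=\sum_\pi d_\pi\big(T_\pi(x)-T_\pi(x')\big).$$
*In particular, $f$ is $R$-Lipschitz and $\mathbf e^\top\nabla f\le A(e)\le R$ almost everywhere.*

*(ii) If $A(e)\ge(1-\eta)R$, there are $\alpha_\pm\ge0$ with $\alpha_++\alpha_-\le R$ such that, for all $x,x'$,*
$$f(x)-f(x')\le\alpha_+\big(M_e(x)-M_e(x')\big)_++\alpha_-\big(m_e(x)-m_e(x')\big)_++2\sqrt\eta\,R\,(\|x\|+\|x'\|).$$

The path norm bound in (i) goes back to Neyshabur et al. (2015). Timor et al. (2023) obtain low rank by comparing a network's output with its Frobenius norms. Part (ii) turns a comparison of this kind into a global statement: a slope near $R$ at a single point fixes the orientation of the network everywhere.

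*Proof Sketch of Theorem 3.2.* In each class, take the best prediction that the minimizer makes. A ramp in direction $\mu$ makes that prediction on the whole class, so its loss is no larger. With two hidden layers, the flat ends of the ramp cost nothing. The minimizer is therefore at least as cheap as the ramp, and Lemma 3.3 aligns it with $\mu$ instead of $\Sigma^{-1}\mu$. Appendix A has the details. ∎

**Intuitive Explanations.** A linear model can reduce the variance of its predictions within a class only by rotating toward $\Sigma^{-1}\mu$. This is why least squares succeeds there. A deep network can remove that variance by becoming flat on each class. The loss then carries no information about $\Sigma$, and weight decay chooses the boundary by Euclidean geometry.

## 4 Mixup Provably Removes the Curse of Separability

Let $\Lambda$ be a distribution on $(0,1)$, symmetric about $1/2$, with a positive continuous density. Every $\mathrm{Beta}(\alpha,\alpha)$ qualifies.

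**Definition 4.1 (Mixup Objective).** Put $\tilde x_{ij}=g(\lambda)x_i+(1-g(\lambda))x_j$ and $\tilde y_{ij}=\lambda y_i+(1-\lambda)y_j$. The Mixup objective is
$$J(\theta)=\frac1{n^2}\sum_{i,j=1}^n\mathbb E_{\lambda\sim\Lambda}\big[\ell(f_\theta(\tilde x_{ij}),\tilde y_{ij})\big]+\gamma\,\Omega(\theta).$$
We consider two schemes, each with an output scale $B$.

- **Squared scheme.** Here $\ell(z,\tilde y)=\frac12(z-\tilde y)^2$, $g(\lambda)=\lambda$ and $B=1$.
- **Logistic scheme.** Here $\ell(z,\tilde y)=\log(1+e^z)-\frac{1+\tilde y}2z$, $B=\log\kappa$, and $g(\lambda)$ is $\frac12+\frac1{2B}\log\frac{\lambda}{1-\lambda}$ clipped to $[0,1]$.

The first scheme is the original Mixup. The second uses the logistic loss of Oh and Yun with a function $g$ that their framework allows. It makes the target logit linear along each segment between the classes. Sigmoidal labels for mixed points also arise in Sohn et al. (2022).

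**Theorem 4.2.** *Let $P=1$. Use the squared scheme with $L\ge3$ or the logistic scheme with $L\ge2$. There is $C=C(\chi,L,\Lambda)$ such that the following holds for $\epsilon\in(0,1/C)$, $\delta\in(0,1)$ and large enough $\kappa$. Suppose*
$$\gamma=\frac{\epsilon B^{2-2/L}}{\kappa},\qquad n\ge\frac{Cd}{\epsilon^{\max(4,L)}}\log^2\frac1{\epsilon\delta}.\tag{2}$$
*Then with probability at least $1-\delta$, every $\theta$ with $J(\theta)\le\inf J+\epsilon^2B^2/\kappa$ satisfies:*

*(a) $f_\theta(x)$ has the sign of $v^\top x$ whenever $\min(|v^\top x|,1)>C\sqrt\epsilon\,(1+\|x\|)$;*

*(b) $\mathrm{err}(f_\theta)\le(\mathrm{err}^*)^{1-C\sqrt\epsilon}$.*

An angle of order $\sqrt\epsilon$ corresponds to cosine similarity $1-O(\epsilon)$. For $L\le4$, the bound (2) thus has the same power of $\epsilon$ as the linear bound of Oh and Yun, without its factor $\kappa^2$. When $\vartheta<1$ and $\epsilon$ is small, Mixup achieves with a bounded number of samples an error that no $\epsilon$-local objective achieves with $e^{\epsilon^2\kappa/8}$ samples.

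*Proof Sketch.* Mixed points from opposite classes have the form $t\mu+\sigma\zeta$, with Gaussian $\zeta$ and target output $Bt$. Write $F=f_\theta/B$. At leading order, the loss forces $F(t\mu)\approx t$. The average gradient $G$ of $F$ near the segment therefore satisfies $\mu^\top G\approx1$.

At order $\sigma^2$, the loss is a variance, which Gaussian integration by parts bounds below by a multiple of $G^\top\Sigma G$. Subject to $\mu^\top G=1$, this is minimized at $G=v$. The increments $(F(t\mu+\sigma\zeta)-F(t\mu))/\sigma$ are again ReLU networks in $\zeta$ with the same weights. The sample size needed to estimate the variance is therefore free of $\kappa$.

Finally, a network with $R\approx\|v\|$ attains this loss, so weight decay keeps $R$ near $\|v\|$. The slope of $F$ near the segment then almost equals $R$, and Lemma 3.3 determines the boundary. Appendix B has the details. ∎

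**Why Both Mixing and Weight Decay?** Mixing prevents the network from being flat, so the loss depends on $\Sigma$ again. This constrains the network only in a tube of radius about $\kappa^{-1/2}$. Weight decay extends the constraint to constant distances, where the exponentially rare test errors must be controlled.

## 5 Between-Class Mixup Finds Nonlinear Decision Boundaries

Let $P\ge2$. As $\kappa$ grows, the Bayes classifier tends to the sign of
$$M_v(x)+m_v(x)=\max_pv^\top x^p+\min_pv^\top x^p .$$
Every affine classifier has error at least $(\mathrm{err}^*)^{2/P+o(1)}$ by Lemma C.1. For $P\ge3$, the optimal exponent therefore requires a nonlinear boundary.

Following Tokozume et al. (2018), *between-class Mixup* keeps only the terms of $J$ with $y_i\ne y_j$.

**Theorem 5.1.** *Let $P\ge2$ and $L\ge2$, and let $J$ be the between-class objective of the squared scheme. There is $C=C(\chi,L,P,\Lambda)$ such that the following holds for $\epsilon\in(0,1/C)$, $\delta\in(0,1)$ and large enough $\kappa$. Under (2), with probability at least $1-\delta$, every $\theta$ with $J(\theta)\le\inf J+\epsilon^2/\kappa$ satisfies:*

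*(a) $\min\{f_\theta(x),-f_\theta(-x)\}\ge\Psi_v(x)-C\sqrt\epsilon\,(1+\|x\|)$ for all $x$;*

*(b) $\mathrm{err}(f_\theta)\le(\mathrm{err}^*)^{1-C\sqrt\epsilon}$.*

On the region $-1\le m_v\le0\le M_v\le1$, part (a) says that $f_\theta$ is within $C\sqrt\epsilon(1+\|x\|)$ of $M_v+m_v$. For $L\ge3$, Theorem 3.2 applies to the same data and architecture, so the exponential gap persists.

*Proof Sketch.* There are now $P^2$ segments between opposite cluster centers, each with its own variance-minimizing gradient. The single function $M_v+m_v$, slightly flattened near zero, has all of these gradients. Its norm product $2\|v\|$ is the least that they allow, so Lemma 3.3 applies again. Appendix B proves Theorems 4.2 and 5.1 together. ∎

## 6 Conclusion

In deep networks, the curse of separability affects every local objective, and Mixup removes it for linear boundaries and for a family of nonlinear ones. In these models, the benefit comes from training on points between the classes, as Oh and Yun suggested.

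Our results concern minimizers, with weight decay tuned to $\kappa$ and with $\kappa$ above a threshold that we do not quantify. We do not show that gradient descent reaches these minimizers. We also do not cover the logistic loss with $g(\lambda)=\lambda$, whose target logit has unbounded slope, or same-class mixing when $P\ge2$.

## A Proofs for Section 3

Every network that we construct uses one unit in each layer after the first. Extra layers pass on a nonnegative signal unchanged. By positive homogeneity, the units of such a network can be rescaled, without changing its function, so that
$$\Omega=\Big(\sum\nolimits_\pi\|w_\pi\|\Big)^{2/L}.\tag{3}$$

### A.1 Proof of Lemma 3.3

Let $|W_l|$ denote the entrywise absolute value. The sum $\sum_\pi\|w_\pi\|$ equals $|W_L|\cdots|W_2|$ applied to the vector of row norms of $W_1$, so it is at most $R$. The AM–GM inequality gives $R\le\Omega^{L/2}$.

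A first-layer unit with row $w$ computes $(M_w(x)+b)_+$. For real $z,z'$, the difference $(z)_+-(z')_+$ is $z-z'$ times a number in $[0,1]$. Applying this at every unit gives the formula in (i). The remaining claims of (i) hold because $T_\pi$ is $\|w_\pi\|$-Lipschitz and $T_\pi(x+t\mathbf e)=T_\pi(x)+te^\top w_\pi$.

For (ii), every unit vector $u$ satisfies $\|u-e\|^2\le4(1-(e^\top u)_+)$. By the Cauchy–Schwarz inequality,
$$\sum_\pi\big\|w_\pi-\|w_\pi\|e\big\|\le\sqrt{R\cdot4(R-A(e))}\le2\sqrt\eta\,R.$$
Replacing $w_\pi$ by $\|w_\pi\|e$ changes $T_\pi(x)$ by at most $\big\|w_\pi-\|w_\pi\|e\big\|\,\|x\|$. Now apply (i), with $\alpha_+$ and $\alpha_-$ the sums of $\|w_\pi\|$ over $a_\pi\ge0$ and $a_\pi<0$. ∎

### A.2 Proof of Theorem 3.2

For large $\kappa$, Gaussian concentration gives $\mathbb P[\sigma\|\xi\|>\epsilon]\le e^{-\epsilon^2\kappa/4}$. Hence, with the stated probability, every $x_i$ is within $\epsilon$ of its cluster center. Work on this event, and let $f$ be a minimizer. We may assume $R>0$, because a constant $f$ has error $1/2$.

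**Step 1: Comparison with a Ramp.** Both classes occur in the sample, since otherwise a constant function would have a smaller objective. Choose a point $x_\pm$ in the $\epsilon$-balls of class $\pm1$ at which $\ell(f(x_\pm),\pm1)$ is at most the average loss of that class. Put $z_\pm=f(x_\pm)$.

We have $M_\mu\ge1-2\epsilon$ on the positive balls and $M_\mu\le1-D+2\epsilon$ on the negative balls. Therefore the network
$$x\mapsto z_+-(z_+-z_-)\left(1-\frac{(M_\mu(x)-1+D-2\epsilon)_+}{D-4\epsilon}\right)_+$$
equals $z_\pm$ on the balls of class $\pm1$. Its value of $\mathcal L$ is at most $\mathcal L(f)$. Minimality, (3) and Lemma 3.3(i) give
$$(D-4\epsilon)R\le|z_+-z_-|.$$

**Step 2: Alignment with $\mu$.** Let $\tilde f=\mathrm{sign}(z_+-z_-)f$. This function is $R$-Lipschitz and invariant under permutations of the patches, so
$$\tilde f(\mu_1)-\tilde f(-\mu_1)\ge(D-8\epsilon)R.$$
Every path satisfies $T_\pi(\mu_1)-T_\pi(-\mu_1)=D\mu^\top w_\pi$. Thus $A(\mu)\ge(1-8\epsilon)R$ for $\tilde f$.

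Apply Lemma 3.3(ii) to the pairs $(\mu_1,x)$ and $(-x,-\mu_1)$, and add the results. Since $M_\mu(-x)=-m_\mu(x)$, $M_\mu(\mu_1)=1$ and $m_\mu(\mu_1)=D-1$, we obtain
$$\tilde f(x)-\tilde f(-x)\ge R\big[D\Psi_\mu(x)-20\sqrt\epsilon\,(1+\|x\|)\big].$$
Let $\mathcal U$ be the open set where the bracket is positive.

**Step 3: Test Error.** The map $(x,y)\mapsto(-x,-y)$ preserves $\mathcal D_\kappa$.

Suppose first that $\tilde f=-f$. For $x\in\mathcal U$, the errors at $(x,1)$ and $(-x,-1)$ sum to at least one. Since $\mathcal U$ contains every $\mu_p$, we get $\mathrm{err}(f)\ge\frac12-o(1)$.

Suppose now that $\tilde f=f$. The same argument gives $\mathrm{err}(f)\ge\frac12\mathbb P[x\in\mathcal U\mid y=-1]$. Let $a=\Sigma\mu/(\mu^\top\Sigma\mu)$, so that $\mu^\top a=1$, $a^\top\Sigma^{-1}a=\vartheta s$ and $\|a\|\le\sqrt\chi$. With $h=50(1+\sqrt\chi)\sqrt\epsilon<1$, put
$$u=(1+h)a\quad(P=1),\qquad u=\tfrac{1+h}2(a,a,0,\dots,0)\quad(P\ge2).$$
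Then $\Psi_\mu(-\mu_1+u)=h$ and $\|-\mu_1+u\|\le1+2\sqrt\chi$, so $\mathcal U$ contains a ball about $-\mu_1+u$. Also $u^\top\Gamma^{-1}u=(1+h)^2D\vartheta s/2$.

For a centered ball $\mathcal B$, Jensen's inequality gives
$$\mathbb P[\sigma\xi\in u+\mathcal B]\ge e^{-\kappa u^\top\Gamma^{-1}u/2}\,\mathbb P[\sigma\xi\in\mathcal B].$$
For large $\kappa$, we conclude from (1) that
$$\mathrm{err}(f)\ge\frac1{4P}\exp\big(-(1+h)^2\kappa D\vartheta s/4\big)\ge(\mathrm{err}^*)^{\vartheta+3h}.\qquad∎$$

## B Proofs for Sections 4 and 5

Constants $c,C>0$ depend only on $\chi,L,P,\Lambda$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $\kappa\to\infty$ with $\mu,\Sigma,L,P,\Lambda,\epsilon,\delta$ fixed. They are uniform in $n$, in the widths, in the near-minimizer, and in the sample on the event of Step 2.

### B.1 Rewriting the Objective

Put $\beta=B\sigma$, which tends to zero, and $F=f_\theta/B$. From now on, $R$ and $A(\cdot)$ refer to $F$, and $e=v/\|v\|$.

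Call $\beta^{-2}\big(\ell(z,\tilde y)-\inf_{z'}\ell(z',\tilde y)\big)$ the *excess loss*, and let $\mathcal E(F)\ge0$ be the loss term of $J$ computed with it. Up to an additive constant,
$$\beta^{-2}J(\theta)=\mathcal E(F)+\epsilon B^{-2/L}\Omega(\theta)\ge\mathcal E(F)+\epsilon R^{2/L}.\tag{4}$$

**Types.** By the symmetry of $\Lambda$, we may list each opposite-class pair with its positive point first. The pair has *type* $k=(p,p')$ if its centers are $\mu_p$ and $-\mu_{p'}$. Let $\hat{\mathbb E}_k$ be the average over pairs of type $k$, and let $c_k$ be their total weight in $J$.

Put $o_k=(\mu_p-\mu_{p'})/2$, $\nu_k=(\mu_p+\mu_{p'})/2$ and $t=2g(\lambda)-1$. The mixed point is
$$\tilde x=o_k+t\nu_k+\sigma\zeta,\qquad \zeta=\tfrac{1+t}2\xi_i+\tfrac{1-t}2\xi_j\sim N(0,r^2\Gamma),\qquad r^2=\tfrac{1+t^2}2.$$
Let $v_k$ equal $v$ in patches $p$ and $p'$ and zero elsewhere. With $s_k=v_k^\top\Gamma v_k\le2$, we have
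$$v_k^\top o_k=0,\qquad v_k^\top\nu_k=1,\qquad \Gamma v_k=s_k\nu_k,\qquad \max_k\mathbf e^\top v_k=R_*:=2\|v\|/D.\tag{5}$$

**Targets.** In the squared scheme, put $\varphi(z)=z^2/2$ and $q=2\lambda-1$. In the logistic scheme, put $\varphi(z)=\log(1+e^z)$ and $q=\log\frac\lambda{1-\lambda}$. In both cases $0<\varphi''\le1$ and $|\varphi'''|\le\varphi''$. The variable $q$ has a positive continuous density $\rho$ on an open interval, and $\rho$ does not depend on $\kappa$.

For $|q|\le B$ we have $t=q/B$. If also $F(\tilde x)=t+\sigma z$, the excess loss of an opposite-class pair is
$$\int_0^z(z-u)\varphi''(q+\beta u)\,du\ \ge\ \varphi''(q)\,\psi(z),\qquad \psi(z):=\frac{e^{-\beta|z|}-1+\beta|z|}{\beta^2}.\tag{6}$$
The inequality uses $\varphi''(q+u)\ge\varphi''(q)e^{-|u|}$, as in Bach (2010).

In Step 1 we fix a $C^1$ function $0\le\rho_1\le\rho$ with compact support in that interval, with $\int(\rho-\rho_1)$ small, and with $\int\varphi''\rho_1\ge\frac12\int\varphi''\rho$. Define
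$$d\omega=\varphi''(q)\rho_1(q)\,dq,\qquad \bar\omega=\int r^2d\omega\in[c,1],\qquad V=\frac12\sum_kc_k\int\hat{\mathbb E}_k(v_k^\top\zeta)^2\,d\omega .$$
For large $\kappa$, the support of $\omega$ lies in $(-B,B)$.

### B.2 Proof of Theorems 4.2 and 5.1

**Step 1: A Comparison Network.** We construct $F^*$ with $\sum_\pi\|w_\pi\|=R_*+o(1)$ such that, conditionally on the labels and signal locations,
$$\mathbb E|\mathcal E(F^*)-V|\le\delta\epsilon^2/4.\tag{7}$$
Fix a pair $(i,j)$ occurring in $J$. Let $X$ be its excess loss under $F^*$, and let $Z$ be the largest of the numbers $|v^\top\xi_i^p|$ and $|v^\top\xi_j^p|$ over $p\in[P]$. Put $X_0=\frac12\varphi''(q)(v_k^\top\zeta)^2$ if the pair has type $k$, and $X_0=0$ if its labels agree.

*Logistic scheme.* Using a large bias, take $F^*(x)=v^\top x$ on the convex hull of the sample. There are three kinds of terms.

- For equal labels, $X\le\beta^{-2}e^{-B+\beta Z}=B^{-2}e^{\beta Z}$.
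- For opposite labels and $|q|\le B$, the integral in (6) gives $X\le Z^2$ and $|X-X_0|\le\beta Z^3$.
- For opposite labels and $|q|>B$, we have $X\le Z^2+B^{-2}e^{\beta Z}$. Indeed, the excess loss is convex in the label, which lies between a hard label and the label with $|q|=B$.

By dominated convergence, $\mathbb E|X-X_0|\to0$, where the expectation includes $\lambda$.

*Squared scheme.* Let $h=K\sigma$, with $K$ chosen below. For $P=1$, put $a=v^\top x$, $t_0=1-h-\sqrt h$ and
$$F^*=1-\Big(2-(1+\sqrt h)(a+1-h)_++\sqrt h\,(a+t_0)_+-\sqrt h\,(a-t_0)_+\Big)_+ .$$
This equals $a$ for $|a|\le t_0$, equals $\mathrm{sign}(a)$ for $|a|\ge1-h$, and is linear on the two intervals in between. For $P\ge2$, put
$$F^*=H(M_v)-H(M_{-v}),\qquad H(a)=(1+\sqrt h)(a-h)_+-\sqrt h\,(a-h-\sqrt h)_+ .$$
Here $H(a)=0$ for $a\le h$ and $H(a)=a$ for $a\ge h+\sqrt h$. If $L>2$, a large bias carries this function through the remaining layers on the convex hull of the sample.

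In both cases $|F^*(\tilde x)-\tilde y|\le2\sigma(K+Z)$. Now fix $\xi_i,\xi_j$ and $\lambda\in(0,1)\setminus\{\frac12\}$, and let $\sigma$ be small enough. Then $(F^*(\tilde x)-\tilde y)/\sigma$ is within $2(Z-K)_+$ of $v_k^\top\zeta$ for type $k$, and within $2(Z-K)_+$ of zero for equal labels. The reverse Fatou lemma gives
$$\limsup_{\kappa\to\infty}\mathbb E|X-X_0|\le6\,\mathbb E\big[Z^2\mathbf 1_{Z>K}\big].$$

In either scheme, replacing $\rho$ by $\rho_1$ in the average of $X_0$ costs at most $\int(\rho-\rho_1)$ in expectation. So (7) holds for large $\kappa$ once $K$ is large and $\int(\rho-\rho_1)$ is small. These choices do not depend on $n$, since the pairs have only finitely many distributions.

**Step 2: The Good Event.** For each type $k$, define
$$N_q(\zeta)=\frac{F(o_k+t\nu_k+\sigma\zeta)-F(o_k+t\nu_k)}\sigma,\qquad b_q=\frac{F(o_k+t\nu_k)-t}\sigma .$$
Thus $F(\tilde x)=t+\sigma(b_q+N_q)$. By Lemma C.3(i), $N_q\in CR\,\mathcal N$, where $\mathcal N=\mathcal N_{P+L}$. For a fixed vector $a$, put
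$$Z_{k,a}=\int\Big(\sup_{N\in\mathcal N}\big|(\hat{\mathbb E}_k-\mathbb E)[N(\zeta)\,a^\top\zeta]\big|+\sqrt d\,\big|\hat{\mathbb E}_k\,a^\top\zeta\big|\Big)d\omega .$$
Let $\Delta=c_0\epsilon^{\max(4,L)/2}$, where $c_0$ is a small constant chosen in Step 5. If the constant in (2) is large, the following hold together with probability at least $1-\delta$.

1. Each of the $2P$ clusters has at least $n/(4P)$ points, and $\frac1n\sum_i\|\xi_i\|\le2\sqrt{Pd}$. This follows from the Chernoff bound and Gaussian concentration.
2. We have $\frac1n\sum_i\|\xi_i\|^3=O(1)$ and $\mathcal E(F^*)\le V+\epsilon^2$. This follows from Markov's inequality and (7).
3. We have $Z_{k,a}\le\Delta$ for all $k$ and $a\in\{v_k,\Gamma^{-1}\mathbf e\}$. This follows from Lemma C.3(ii) with $u=\log(8P^2/\delta)$, together with Minkowski's and Markov's inequalities.

Work on this event. Then $c_k\ge c$, $\hat{\mathbb E}_k\|\zeta\|\le C\sqrt d$ and $\hat{\mathbb E}_k\|\zeta\|^3=O(1)$. Since $\mathcal N$ contains the linear functions of norm at most one, we also have $V\le C$.

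By (3) and (4), every near-minimizer satisfies
$$\mathcal E(F)+\epsilon R^{2/L}\le V+\epsilon R_*^{2/L}+3\epsilon^2\le C.\tag{8}$$
In particular, $R\le(C/\epsilon)^{L/2}=O(1)$. Dropping nonnegative terms and using (6), we also get
$$\mathcal E(F)\ge\sum_kc_k\int\hat{\mathbb E}_k\,\psi(b_q+N_q)\,d\omega.\tag{9}$$

**Step 3: The Slope Along Each Segment.** Define the average gradient
$$G_k=\frac1{\bar\omega}\int r^2\,\mathbb E\nabla F(o_k+t\nu_k+\sigma\zeta)\,d\omega,$$
where the expectation is over a fresh $\zeta$ with $F$ fixed. We claim that
$$\nu_k^\top G_k=1+o(1).\tag{10}$$

For $\beta\le1$ we have $\psi(z)\ge(|z|-1)/3$. Hence (8) and (9) give $\int|b_q|\,d\omega=O(1)$. The function
$$U(q)=\beta b_q=f_\theta(o_k+q\nu_k/B)-q$$
is $(R+1)$-Lipschitz, and $\int|U|\,d\omega=o(1)$. By compactness, intervals of a given radius centered in the support of $\omega$ have $\omega$-measure bounded below. Therefore $U=o(1)$ uniformly on that support.

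Let $\bar U(q)=\mathbb Ef_\theta(o_k+t\nu_k+\sigma r\xi)-q$, with $\xi\sim N(0,\Gamma)$. Then $|\bar U-U|=O(\beta)$. Since $|dr/dt|\le1$,
$$\bar U'(q)=\nu_k^\top\mathbb E\nabla F(o_k+t\nu_k+\sigma r\xi)-1+O(\sigma).$$
The weight $r^2\varphi''\rho_1$ is compactly supported. Its derivative in $q$ is $O(1)$ and vanishes off the support of $\omega$. Integration by parts now gives
$$\bar\omega\,(\nu_k^\top G_k-1)=-\int(r^2\varphi''\rho_1)'\,\bar U\,dq+O(\sigma)=o(1),$$
which proves (10).

**Step 4: A Lower Bound on the Loss.** Lemma C.2 and $|N_q(\zeta)|\le R\|\zeta\|$ give
$$\hat{\mathbb E}_k\,\psi(b_q+N_q)\ge\tfrac12\widehat{\mathrm{Var}}_k(N_q)-o(1).$$
For $\tau\in[0,1]$, let $a=v_k-\tau\Gamma^{-1}\mathbf e$. Then $\|a\|\le C$ and $Z_{k,a}\le2\Delta$. Expanding a square shows that
$$\widehat{\mathrm{Var}}_k(N_q)\ge2\,\hat{\mathbb E}_k\big[(N_q-\hat{\mathbb E}_kN_q)\,a^\top\zeta\big]-\hat{\mathbb E}_k(a^\top\zeta)^2 .$$
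We have $|\hat{\mathbb E}_kN_q|\le CR\sqrt d$. Gaussian integration by parts gives $\mathbb E[N_q\,a^\top\zeta]=r^2a^\top\Gamma\,\mathbb E\nabla F(o_k+t\nu_k+\sigma\zeta)$. Consequently,
$$\int\big[\widehat{\mathrm{Var}}_k(N_q)-\hat{\mathbb E}_k(v_k^\top\zeta)^2\big]d\omega\ge\bar\omega\big[2a^\top\Gamma G_k-a^\top\Gamma a-s_k\big]-C\Delta(R+1).$$
By (5), the bracket on the right equals
$$2s_k(\nu_k^\top G_k-1)+2\tau\,\mathbf e^\top(v_k-G_k)-\tau^2\,\mathbf e^\top\Gamma^{-1}\mathbf e .$$
The first term is $o(1)$ by (10), and $\mathbf e^\top G_k\le A(e)$ by Lemma 3.3(i).

Put $S=(R_*-A(e))_+$. If $S>0$, use the given $\tau$ for one type with $\mathbf e^\top v_k=R_*$. Use $\tau=0$ in every other case. Summing over types and applying (8) and (9), we obtain
$$\epsilon\big(R^{2/L}-R_*^{2/L}\big)+c_1\tau S\le C\big(\tau^2+\Delta(R+1)+\epsilon^2\big)\qquad\text{for all }\tau\in[0,1],\tag{11}$$
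with a constant $c_1>0$.

**Step 5: The Slope Nearly Equals the Norm.** Since $R\le(C/\epsilon)^{L/2}$ and $L\ge2$,
$$\Delta R=\Delta R^{1-2/L}R^{2/L}\le Cc_0\,\epsilon R^{2/L}.$$
Choose $c_0$ small. Then (11) with $\tau=0$ gives $R\le C$. Using (11) again with $\Delta\le\epsilon^2$ gives $R\le R_*+C\epsilon$.

Next, $R_*\ge1$ and $A(e)\le R$ imply $R_*^{2/L}-R^{2/L}\le(R_*-R)_+\le S$. Taking $\tau=2\epsilon/c_1$ in (11) yields $\epsilon S\le C\epsilon^2$. Altogether,
$$R_*-C\epsilon\le A(e)\le R\le R_*+C\epsilon .$$
Apply Lemma 3.3(ii) with $\eta=C\epsilon$, and divide its coefficients by $\|v\|$. This gives $\alpha_\pm\ge0$ with $\alpha_++\alpha_-\le2/D+C\epsilon$ such that
$$F(x)-F(x')\le\alpha_+\big(M_v(x)-M_v(x')\big)_++\alpha_-\big(m_v(x)-m_v(x')\big)_++C\sqrt\epsilon\,(\|x\|+\|x'\|).\tag{12}$$

**Step 6: The Decision Boundary.** In the squared scheme, (8) applied to type $(1,1)$ gives $\int|F(t\mu_1)-t|\rho(t)\,dt=O(\sigma)$. As in Step 3, it follows that $F(t\mu_1)=t+o(1)$ uniformly on $[-1,1]$.

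In the logistic scheme, the pairs with two positive labels have weight at least $1/16$. By (8), their average logistic loss is at most $CB^2/\kappa$. By Jensen's inequality, the average of $f_\theta$ over their mixed points is at least $\log\kappa-2\log B-C=B(1-o(1))$. These points are at average distance $O(\sigma)$ from $\mu$, so $F(\mu)\ge1-o(1)$. Likewise $F(-\mu)\le-1+o(1)$.

We may assume $\alpha_\pm\le1/D+C\sqrt\epsilon$. For $P=1$, only their sum matters in (12), so we take them equal. For $P\ge2$, applying (12) to $(\mu_1,0)$ and $(0,-\mu_1)$ gives $\alpha_\pm\ge1-C\sqrt\epsilon$, and the bound on their sum gives the claim.

Now apply (12) to $(\mu_1,x)$ and $(-x,-\mu_1)$. For every $x$,
$$\min\{F(x),-F(-x)\}\ge\Psi_v(x)-C\sqrt\epsilon\,(1+\|x\|).\tag{13}$$
This proves part (a) of both theorems.

**Step 7: Test Error.** By symmetry, it suffices to bound the probability that the right side of (13) is nonpositive at $x=\mu_1+\sigma\xi$. For large $\kappa$, the event $\sigma\|\xi\|>2\sqrt\chi$ has probability at most $e^{-\kappa\chi}\le e^{-\kappa s}$. Outside this event, an error requires $\Psi_v(x)\le\epsilon'$, where $\epsilon'=C\sqrt\epsilon$.

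The variables $z_p=-\sigma v^\top\xi^p$ are independent $N(0,1/(\kappa s))$. For $P=1$, the inequality $\Psi_v(x)\le\epsilon'$ implies $z_1\ge1-\epsilon'$. For $P\ge2$, it implies that $z_1\ge1$ or that $(z_1)_++\max_{p\ne1}(z_p)_+\ge1-\epsilon'$. In all cases,
$$\sum_pz_p^2\ge(1-\epsilon')^2D/2 .$$
This event has probability $\exp\big(-(1+o(1))(1-\epsilon')^2\kappa Ds/4\big)$. Comparing with (1) proves part (b) of both theorems. ∎

## C Technical Lemmas

### C.1 The Bayes Error and Affine Classifiers

**Lemma C.1.** *Equation (1) holds. For $P\ge2$, every affine classifier has error at least $(\mathrm{err}^*)^{2/P+o(1)}$.*

*Proof.* Let $\Phi$ be the standard normal distribution function. The least squared Mahalanobis distance between opposite centers is $2\kappa Ds$. Testing between two closest centers gives the lower bound below, and a union bound for the nearest-center rule gives the upper bound:
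$$P^{-1}\Phi\big(-\sqrt{\kappa Ds/2}\big)\le\mathrm{err}^*\le P\,\Phi\big(-\sqrt{\kappa Ds/2}\big).$$
For a classifier $w^\top x+b$ with $w\ne0$, the Cauchy–Schwarz inequality gives a patch $p$ with $w^\top\mu_p\le\sqrt{s\,w^\top\Gamma w/P}$. One of the two clusters $\pm\mu_p$ then has error at least $\Phi(-\sqrt{\kappa s/P})$. ∎

### C.2 An Inequality

**Lemma C.2.** *For every random variable $N$ with a finite third moment and every $b\in\mathbb R$, the function $\psi$ in (6) satisfies*
$$\mathbb E\psi(b+N)\ge\tfrac12\mathrm{Var}(N)-11\beta\,\mathbb E|N|^3 .$$

*Proof.* Let $T=(\mathbb E|N|^3)^{1/3}$, so that $\mathrm{Var}(N)\le T^2$. The claim is immediate if $\beta T>1/2$ or $\mathbb E\psi(b+N)\ge T^2/2$. Assume that neither holds.

The function $\psi$ is even and convex, and $\psi(z)\ge z^2/2-\beta|z|^3/6$. Hence $\psi(2T)\ge4T^2/3$, whereas Jensen's inequality gives $\psi(b+\mathbb EN)<T^2/2$. It follows that $|b|\le3T$. Therefore $\mathbb E\psi(b+N)\ge\frac12\mathrm{Var}(N)-\beta(4T)^3/6$. ∎

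### C.3 Concentration Bounds

Let $\mathcal N_1=\{\zeta\mapsto w^\top\zeta:\|w\|\le1\}$. Let $\mathcal N_{l+1}$ be the absolutely convex hull of $\mathcal N_l$ and of the functions $(N+b)_+-(b)_+$ with $N\in\mathcal N_l$ and $b\in\mathbb R$. All these functions satisfy $|N(\zeta)|\le\|\zeta\|$.

**Lemma C.3.** *(i) For every network $F$ of depth $L$, every $x_0$ and every $\sigma>0$, the function $\zeta\mapsto(F(x_0+\sigma\zeta)-F(x_0))/\sigma$ lies in $(2P-1)R\,\mathcal N_{P+L}$.*

*(ii) Take two independent samples from $N(0,\Gamma)$, each of size at least $n'$. Let $\zeta$ be a fixed convex combination of one point from each, and let $\hat{\mathbb E}$ average over all pairs. For $2\le u\le n'$ and a fixed vector $a$,*
$$\Big\|\sup_{N\in\mathcal N_l}\big|(\hat{\mathbb E}-\mathbb E)[N(\zeta)\,a^\top\zeta]\big|+\sqrt d\,\big|\hat{\mathbb E}\,a^\top\zeta\big|\Big\|_{L^u}\le C2^l\|a\|\sqrt{\frac{u(Pd+\log n'+u)}{n'}},$$
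*where $C$ is universal.*

*Proof.* (i) With $b=b_2-b_1$, we have
$$\max(N_1+b_1,N_2+b_2)-\max(b_1,b_2)=N_1+(N_2-N_1+b)_+-(b)_+ .$$
By induction on the number of patches, the rescaled increment of $M_w$ lies in $(2P-1)\|w\|\mathcal N_P$. If a preactivation has rescaled increment $N$, its unit has rescaled increment $(N+b)_+-(b)_+$ for some $b$, by positive homogeneity. Induction on the layers and $\sum_\pi\|w_\pi\|\le R$ complete the proof.

(ii) Following Hoeffding (1963), write $\hat{\mathbb E}$ as an average over matchings of size $n'$ between the two samples. By convexity, it suffices to treat the empirical mean of independent $\zeta_1,\dots,\zeta_{n'}$. The second term is then the absolute value of a Gaussian variable and satisfies the bound.

For the first term we peel off layers, as in Bartlett and Mendelson (2002). Let $\varepsilon_i$ be independent signs, $a_i=a^\top\zeta_i$ and $M=\max_i\|\zeta_i\|$. Conditionally on the $\zeta_i$, define
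$$S_l=\Big\|\sup_{N\in\mathcal N_l}\Big|\sum_i\varepsilon_ia_iN(\zeta_i)\Big|\Big\|_{L^u(\varepsilon)},\qquad T=M\Big(u\sum_ia_i^2\Big)^{1/2}.$$
The Khintchine–Kahane inequality gives $S_1\le T$ and $M\|\sum_i\varepsilon_ia_i\|_{L^u(\varepsilon)}\le T$.

Taking an absolutely convex hull does not change the supremum. On the sample, we may restrict the bias to $|b|\le M$, and $b=M$ reproduces $N$ itself. The contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) states that applying $1$-Lipschitz maps that vanish at zero to the coordinates increases such an $L^u$ norm by a factor of at most two. Apply it to the coordinates $a_i(N(\zeta_i)+b)$ and the maps $z\mapsto a_i(z/a_i)_+$, omitting indices with $a_i=0$. This gives
$$S_{l+1}\le2(S_l+T)+T,\qquad\text{so}\qquad S_l\le2^{l+1}T .$$
By symmetrization, the first term has $L^u$ norm at most $2^{l+2}\|T\|_{L^u}/n'$. Gaussian concentration gives
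$$\|M\|_{L^{2u}}\le C\sqrt{Pd+\log n'+u},\qquad \Big\|\big(\textstyle\sum_ia_i^2\big)^{1/2}\Big\|_{L^{2u}}\le C\|a\|\sqrt{n'} .$$
The Cauchy–Schwarz inequality finishes the proof. ∎
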